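\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\tri}[3]{\langle #1, #2 \,|\, #3 \rangle}
\newcommand{\utri}[3]{u_{\tri{#1}{#2}{#3}}}
\newcommand{\FABC}{F_{\tri{A}{B}{C}}}
\newcommand{\FAB}{F_{\tri{A}{B}{\emptyset}}}

\begin{document}

\title{COMPLETE FACES OF THE IMSET CONE:\\
SEMI-ELEMENTARY IMSETS AND\\ BINARY NO-SIGNALLING BOXES}
\author{Claude}
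\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a face of the imset cone complete if every vector in its span
that gives a valid inequality for finite-valued random variables
belongs to the face. We study this property for mutual information
between two disjoint groups $A,B$ of variables and prove the following:
i) the face of the semi-elementary imset $\utri{A}{B}{C}$ is complete
if and only if $\min(|A|,|B|)=1$ or $|A|=|B|=2$,
ii) for groups of any size, every linear inequality among the quantities
$I(S;T)$, where $S\subseteq A$, $T\subseteq B$ and one of $S,T$ is a
singleton, follows from non-negativity and monotonicity, and
iii) every bipartite no-signalling box with binary outcomes and at least
two settings per party is a table of chain rule expansions of one mutual
information, up to an additive error depending only on the numbers of
settings. Under this correspondence Ingleton's inequality is the CHSH
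inequality. Weakly dependent variables obey Tsirelson's bound in the limit,
whereas general variables approach the Popescu--Rohrlich box.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Studen\'y's imsets \cite{studeny} turn reasoning about conditional
independence into convex geometry. Every vector $u$ in the cone generated
by the elementary imsets gives an inequality $\langle m_P,u\rangle\ge0$
for the multiinformation $m_P$ of a distribution $P$. These are
inequalities of Shannon type. From four variables on there are others
\cite{zhang-yeung}, in fact infinitely many \cite{matus}. Recent work shows
that the closed entropy cone is not semialgebraic \cite{nonsemialgebraic}
and that validity of a linear information inequality is undecidable
\cite{undecidable}. It is therefore natural to ask on which of its faces the
imset cone does give all valid inequalities.

We call a face \emph{complete} if its linear span contains no valid
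inequality outside the face. Kashimura, Sei, Takemura and Tanaka
\cite{kstt,kstt2} singled out the faces $\FABC$ of semi-elementary imsets,
determined their extreme rays and dimensions, and suggested that they are
simpler than general faces. The span of $\FABC$ consists of the linear
combinations of the quantities $I(S;T|C)$ with $S\subseteq A$ and
$T\subseteq B$. So completeness of $\FABC$ means that there is no
non-Shannon inequality for information between the two groups.

In this paper we show that $\FABC$ is complete exactly when
$\min(|A|,|B|)=1$ or $|A|=|B|=2$ (Theorem \ref{thm:classification}).
The positive cases come from two results which hold for arbitrarily many
variables. The first (Theorem \ref{thm:one-sided}) says that the
quantities $I(a;T)$ and $I(S;b)$ can be prescribed freely, up to a bounded
error, subject only to non-negativity and monotonicity. One consequence
is that a non-Shannon inequality written with terms $I(a;b)$ and
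$I(a;b|c)$ must contain an odd cycle of pairs $ab$. The second
(Theorem \ref{thm:box}) concerns the expansions
\[
I(A;B)=I(a;b)+I(a;B\setminus b\,|\,b)+I(A\setminus a;b\,|\,a)
+I(A\setminus a;B\setminus b\,|\,ab).
\]
As $a$ and $b$ vary, the four terms satisfy the same linear constraints as
the outcome probabilities of a no-signalling box with settings $a,b$.
We prove that for $|A|,|B|\ge2$ every such box occurs, again up to a bounded
error.

When one group is a singleton, completeness is a known consequence of
secret sharing \cite{isn,fhkp}, and linear constructions suffice. For
$|A|=|B|=2$ they do not, because Ingleton's inequality \cite{ingleton} lies
in the span of the face. In the language of boxes it is the
Clauser--Horne--Shimony--Holt (CHSH) inequality \cite{chsh}. The skeletal
function that serves in Section 3 of \cite{kstt} as an example of a function
which is not a multiinformation becomes the Popescu--Rohrlich box \cite{pr}.
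No distribution gives this box exactly. Small relative perturbations of
independence cannot approach it either, since they obey Tsirelson's bound
\cite{tsirelson}. We approach it with a construction based on two random
sets and a hidden common element.

The closest earlier results known to us are those of Kaced and Romashchenko
\cite{kaced-rom} and Boege \cite{boege}, who show that particular
conditional Ingleton inequalities have no unconditional version.
Kenig and Suciu \cite{kenig-suciu} study the corresponding question for
implications between independence statements. Our theorems decide it for
whole families of statements. Completeness should not be confused with
Shannon-tightness \cite{tight}, which concerns faces of the polymatroid cone,
that is, of the primal cone. Our use of boxes also differs from entropic Bell
inequalities \cite{braunstein-caves}: here mutual informations take the place
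of the probabilities themselves. Random sets with one planted common element
are familiar from the communication complexity of disjointness
\cite{razborov}, and related graphs appear in \cite{blm}. Graphs of
Ruzsa--Szemer\'edi type were recently applied to the entropy cone in
\cite{nonsemialgebraic}.

The paper is arranged as follows. Section \ref{sec:basic} fixes notation and
collects three reductions. Section \ref{sec:construction} contains the
construction. In Section \ref{sec:one-sided} we apply it to faces with
one-sided conditioning, and in Section \ref{sec:box} to no-signalling boxes.
In Section \ref{sec:classification} we classify the complete faces of
semi-elementary imsets. Section \ref{sec:four} discusses four variables,
weak dependence and the questions that remain open.

\section{Basic facts on imsets and valid inequalities}
\label{sec:basic}

Our notation follows \cite{studeny,kstt}. The set $N$ is finite, $ST$ stands
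for $S\cup T$, and $a$ stands for $\{a\}$. For $E\subseteq N$ let $\delta_E$
be the unit vector indexed by $E$. For disjoint $S,T,C\subseteq N$ put
\[
\utri{S}{T}{C}=\delta_{STC}+\delta_C-\delta_{SC}-\delta_{TC}.
\]
This vector is zero if $S$ or $T$ is empty. The imset cone $\cK^*(N)$ is
generated by the elementary imsets $\utri{a}{b}{C}$, and it contains every
$\utri{S}{T}{C}$.

All random variables take finitely many values, and logarithms are to base
two. For a distribution $P$ of $(X_i)_{i\in N}$ let
$m_P(E)=\sum_{i\in E}H(X_i)-H(X_E)$. Then
\[
\langle m_P,\utri{S}{T}{C}\rangle=I(X_S;X_T\,|\,X_C),
\]
which we abbreviate to $I(S;T|C)$. A vector $u\in\Lin\cK^*(N)$ is
\emph{valid} if $\langle m_P,u\rangle\ge0$ for every $P$. The valid vectors
form a cone $\cV(N)\supseteq\cK^*(N)$. We call a polyhedral cone
$F\subseteq\cK^*(N)$ \emph{complete} if
\[
\cV(N)\cap\Lin F=F .
\]
If $F$ is a face of $\cK^*(N)$, then $\cK^*(N)\cap\Lin F=F$. In that case
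completeness says that all valid vectors in $\Lin F$ lie in the imset cone.

Let $A,B,C$ be disjoint, with $A,B$ non-empty. The smallest face $\FABC$ of
$\cK^*(N)$ containing $\utri{A}{B}{C}$ is generated by
\begin{equation}
\label{eq:generators}
\utri{a}{b}{STC},\qquad a\in A,\ b\in B,\ S\subseteq A\setminus a,\
T\subseteq B\setminus b
\end{equation}
(Section 5 of \cite{kstt}). We first remove the set $C$.

\begin{lemma}
\label{lem:shift}
Let $\iota$ be the linear map with $\iota\delta_E=\delta_{EC}$ for
$E\subseteq AB$. A polyhedral cone $F\subseteq\cK^*(AB)$ is complete if and
only if $\iota F\subseteq\cK^*(N)$ is complete.
\end{lemma}

\begin{proof}
The map $\iota$ is injective, so it is enough to show that it preserves and
reflects validity. The number $\langle m_P,\iota u\rangle$ is the average of
$\langle m_Q,u\rangle$ over the conditional distributions $Q$ of $X_{AB}$
given $X_C$. This is clear for elementary $u$ and follows by linearity in
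general. Hence $\iota u$ is valid if $u$ is. For the converse take the
variables outside $AB$ to be constant.
\end{proof}

From now on $N=AB$ and $C=\emptyset$, unless we say otherwise. For disjoint
$S,S'\subseteq A$ and disjoint $T,T'\subseteq B$ we have
\begin{equation}
\label{eq:difference}
\utri{S'}{T'}{ST}=\utri{SS'}{TT'}{\emptyset}-\utri{SS'}{T}{\emptyset}
-\utri{S}{TT'}{\emptyset}+\utri{S}{T}{\emptyset}.
\end{equation}
It follows that the vectors $\utri{S}{T}{\emptyset}$ with
$\emptyset\ne S\subseteq A$ and $\emptyset\ne T\subseteq B$ span
$\Lin\FAB$. They form a basis, since only one of them is non-zero at $ST$.
We identify a linear functional on $\Lin\FAB$ with the function $\phi(S,T)$
of its values on this basis, and we put $\phi(S,T)=0$ if $S$ or $T$ is empty.

Completeness will be proved by the following criterion.

\begin{lemma}
\label{lem:criterion}
Let $F\subseteq\cK^*(N)$ be a polyhedral cone and let $v_1,\dots,v_n$ be a
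basis of $\Lin F$. Suppose that there is a constant $K$ with the following
property. For every linear functional $f$ on $\Lin F$ which is non-negative
on $F$, some $P$ satisfies $|\langle m_P,v_i\rangle-f(v_i)|\le K$ for all
$i$. Then $F$ is complete.
\end{lemma}

\begin{proof}
Let $u=\sum_ic_iv_i\notin F$, and choose $f$ non-negative on $F$ with
$f(u)<0$. The assumption, applied to $\lambda f$, gives $P$ with
$\langle m_P,u\rangle\le\lambda f(u)+K\sum_i|c_i|$. This is negative for
large $\lambda$, so $u$ is not valid.
\end{proof}

We say that $\phi$ is \emph{attainable} if there is a constant $K$ such that
for every $\lambda\ge0$ some $P$ satisfies
\[
|I(S;T)-\lambda\phi(S,T)|\le K\qquad\text{for all }S\subseteq A,\ T\subseteq B.
\]
Mutual information is additive for independent systems of variables.
Therefore, given finitely many attainable functions, all their non-negative
combinations are realized within one common constant.

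The last reduction is the usual secret sharing argument (cf.\ \cite{isn}).
It allows us to prescribe directly what each subset of a group knows.

\begin{lemma}
\label{lem:sharing}
Let $\xi_S$ $(S\subseteq A)$ and $\eta_T$ $(T\subseteq B)$ be jointly
distributed, with $\xi_\emptyset$ and $\eta_\emptyset$ constant. Suppose that
$\xi_S$ is a function of $\xi_{S'}$ for $S\subseteq S'$, and likewise for
$\eta$. Then some $P$ satisfies $I(S;T)=I(\xi_S;\eta_T)$ for all $S,T$.
\end{lemma}

\begin{proof}
For each non-empty $E\subseteq A$ identify the range of $\xi_E$ with a cyclic
group. Using fresh randomness, choose shares $(Z_{E,a})_{a\in E}$ uniformly
subject to $\sum_aZ_{E,a}=\xi_E$. Put $X_a=(Z_{E,a})_{E\ni a}$, and define
$X_b$ in the same way from $\eta$.

Let $Z_S$ consist of the shares in $X_S$, with one share omitted for each
non-empty $E\subseteq S$. Then $X_S$ and $(\xi_S,Z_S)$ determine each other.
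Similarly $X_T$ is equivalent to $(\eta_T,Z_T)$. At least one share of every
variable is missing from $Z_S$ and $Z_T$. Hence $Z_S$, $Z_T$ and
$(\xi_S,\eta_T)$ are independent, and the claim follows.
\end{proof}

\section{Mutual information from intersections of random sets}
\label{sec:construction}

In this section we construct the attainable functions used in the rest of
the paper. The idea is as follows. Let $V,W$ be random subsets of a finite
field which avoid an element $k$. Adding $k$ to one of the two sets does not
change their intersection, while adding it to both does. Neither $V$ nor
$V\cup\{k\}$ alone says much about $k$, since the statement that $k$ is or is
not in a random set is worth one bit. Together they determine $k$.

Let $L$, $J$ and $R$ be finite sets, whose elements we call labels, keys and
locks. Each lock $r$ has a label $l(r)\in L$ and a key $j(r)\in J$. We assume
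\begin{equation}
\label{eq:rank-one}
|L|\le1\quad\text{or}\quad|J|\le1 .
\end{equation}
Let $q>|R|$ be a prime, and write $\sigma(Z)=\sum_{z\in Z}z$ for
$Z\subseteq\FF_q$. Let $s_l$ $(l\in L)$ and $k_j$ $(j\in J)$ be independent
and uniform on $\FF_q$. Given these, let $V_r,W_r$ $(r\in R)$ be independent,
each uniform among the subsets of $\FF_q\setminus\{k_{j(r)}\}$. Define
\begin{equation}
\label{eq:t}
t_l=s_l-\sum_{r:\,l(r)=l}\sigma(V_r\cap W_r).
\end{equation}

A \emph{view} is a triple $\alpha=(L_\alpha,J_\alpha,R_\alpha)$ of subsets of
$L,J,R$ such that $l(r)\in L_\alpha$ for all $r\in R_\alpha$. Put
$V_r^\alpha=V_r\cup\{k_{j(r)}\}$ if $r\in R_\alpha$ and $V_r^\alpha=V_r$
otherwise, and define $W_r^\alpha$ likewise. A view determines one random
variable on each side:
\begin{align*}
\xi_\alpha&=\bigl((s_l)_{l\in L_\alpha},\ (k_j)_{j\in J_\alpha},\
(V_r^\alpha)_{r:\,l(r)\in L_\alpha}\bigr),\\
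\eta_\alpha&=\bigl((t_l)_{l\in L_\alpha},\ (k_j)_{j\in J_\alpha},\
(W_r^\alpha)_{r:\,l(r)\in L_\alpha}\bigr).
\end{align*}
For two views $\alpha,\beta$ let $\chi(\alpha,\beta)=1$ if some
$r\in R_\alpha\cap R_\beta$ has $j(r)\notin J_\alpha\cup J_\beta$, and let
$\chi(\alpha,\beta)=0$ otherwise. Put
\begin{equation}
\label{eq:rho}
\rho(\alpha,\beta)=|L_\alpha\cap L_\beta|+|J_\alpha\cap J_\beta|
-\chi(\alpha,\beta).
\end{equation}

\begin{lemma}
\label{lem:main}
For all views $\alpha,\beta$,
\[
\bigl|I(\xi_\alpha;\eta_\beta)-\rho(\alpha,\beta)\log q\bigr|\le4|R| .
\]
\end{lemma}

\begin{proof}
Consider
\[
\omega=\bigl((s_l)_{l\in L},(k_j)_{j\in J},(V_r^\alpha)_{r\in R},
(W_r^\beta)_{r\in R}\bigr)
\]
as a point of
$\Omega=\FF_q^L\times\FF_q^J\times(2^{\FF_q})^R\times(2^{\FF_q})^R$.
It is uniform on a subset $\Omega_0$ of $\Omega$. This subset is defined by
prescribing, for each $r$, whether $k_{j(r)}$ belongs to $V_r^\alpha$ and
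whether it belongs to $W_r^\beta$. Thus $|\Omega_0|=4^{-|R|}|\Omega|$.

The set $V_r^\alpha\cap W_r^\beta$ equals $V_r\cap W_r$, except that it has
the additional element $k_{j(r)}$ when $r\in R_\alpha\cap R_\beta$. Hence
\begin{equation}
\label{eq:t-view}
t_l=s_l-\sum_{r:\,l(r)=l}\sigma(V_r^\alpha\cap W_r^\beta)
+\sum_{r\in R_\alpha\cap R_\beta:\ l(r)=l}k_{j(r)} .
\end{equation}
We use \eqref{eq:t-view} to define $\xi_\alpha$ and $\eta_\beta$ as functions
on all of $\Omega$.

First suppose that $\omega$ is uniform on $\Omega$, and write $H^*$ for the
resulting entropies. Let $n_\alpha$ be the number of locks with label in
$L_\alpha$. Replacing any of the coordinates $s_l$ by the corresponding $t_l$
is a bijection of $\Omega$. Therefore $\xi_\alpha$ and $\eta_\beta$ are each
uniform, and
\begin{align*}
H^*(\xi_\alpha)&=(|L_\alpha|+|J_\alpha|)\log q+qn_\alpha,\\
H^*(\eta_\beta)&=(|L_\beta|+|J_\beta|)\log q+qn_\beta .
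\end{align*}

Let $k'$ be the vector of the $k_j$ with $j\notin J_\alpha\cup J_\beta$. Let
$M$ be the matrix over $\FF_q$ with rows $l\in L_\alpha\cap L_\beta$ and
columns $j\notin J_\alpha\cup J_\beta$, whose $(l,j)$ entry is the number of
locks in $R_\alpha\cap R_\beta$ with label $l$ and key $j$. By
\eqref{eq:rank-one} and $q>|R|$, the rank of $M$ is $\chi(\alpha,\beta)$.
By \eqref{eq:t-view}, the pair $(\xi_\alpha,\eta_\beta)$ and the following
list determine each other:
\begin{itemize}
\item the $n_\alpha+n_\beta$ sets occurring in the pair,
\item $k_j$ for $j\in J_\alpha\cup J_\beta$,
\item $s_l$ for $l\in L_\alpha$, and $t_l$ for $l\in L_\beta\setminus L_\alpha$,
\item the vector $Mk'$.
\end{itemize}
After $s_l$ is replaced by $t_l$ for $l\in L_\beta\setminus L_\alpha$, these
items depend on disjoint groups of coordinates, and each is uniform on its
range. So the pair is uniform on its range, and
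\[
H^*(\xi_\alpha,\eta_\beta)=\bigl(|L_\alpha\cup L_\beta|+|J_\alpha\cup J_\beta|
+\chi(\alpha,\beta)\bigr)\log q+q(n_\alpha+n_\beta).
\]
Consequently
$H^*(\xi_\alpha)+H^*(\eta_\beta)-H^*(\xi_\alpha,\eta_\beta)
=\rho(\alpha,\beta)\log q$.

Now condition on $\Omega_0$, which gives the actual distribution. A variable
that was uniform on $n$ values still takes at most $n$ values, each with
probability at most $4^{|R|}/n$. Its entropy therefore lies between
$\log n-2|R|$ and $\log n$. Applying this to $\xi_\alpha$, to $\eta_\beta$
and to the pair proves the lemma.
\end{proof}

Write $\alpha\le\alpha'$ if $L_\alpha\subseteq L_{\alpha'}$,
$J_\alpha\subseteq J_{\alpha'}$, and $j(r)\in J_{\alpha'}$ for every lock $r$
with $l(r)\in L_\alpha$ that lies in exactly one of $R_\alpha,R_{\alpha'}$.
Then $\xi_\alpha$ is a function of $\xi_{\alpha'}$ and $\eta_\alpha$ is a
function of $\eta_{\alpha'}$. Every view lies between
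$\bot=(\emptyset,\emptyset,\emptyset)$ and $\top=(L,J,\emptyset)$.
We call an assignment of views $S\mapsto\alpha(S)$ \emph{monotone} if
$\alpha(\emptyset)=\bot$ and $\alpha(S)\le\alpha(S')$ for $S\subseteq S'$.

\begin{proposition}
\label{prop:attainable}
If $\alpha(S)$ $(S\subseteq A)$ and $\beta(T)$ $(T\subseteq B)$ are monotone
assignments of views, then $\phi(S,T)=\rho(\alpha(S),\beta(T))$ is attainable.
\end{proposition}

\begin{proof}
Given $\lambda\ge0$, let $n=\max(\lceil2^\lambda\rceil,|R|)$. By Bertrand's
postulate there is a prime $q$ with $n<q\le2n$. Then $|\log q-\lambda|$ is
bounded in terms of $|R|$ alone. Apply Lemma \ref{lem:sharing} to the
variables $\xi_{\alpha(S)}$ and $\eta_{\beta(T)}$, and use
Lemma \ref{lem:main}.
\end{proof}

\section{Results on faces with one-sided conditioning}
\label{sec:one-sided}

In this section we treat two subfaces of $\FAB$. With $a\in A$ and $b\in B$,
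let
\begin{align*}
F^-&=\operatorname{cone}\{\utri{a}{b}{E}\mid
E\subseteq A\setminus a\ \text{ or }\ E\subseteq B\setminus b\},\\
F^+&=\operatorname{cone}\{\utri{a}{b}{E}\mid
E\supseteq A\setminus a\ \text{ or }\ E\supseteq B\setminus b\}.
\end{align*}
The functional $\phi(S,T)=\max(|S|-1,0)\max(|T|-1,0)$ is $0$ on the generators
of $F^-$ and $1$ on the other generators in \eqref{eq:generators}. Hence $F^-$
is a face. The reflection $\delta_E\mapsto\delta_{N\setminus E}$ sends
$\utri{S}{T}{E}$ to $\utri{S}{T}{N\setminus STE}$. It maps $F^-$ onto $F^+$,
so $F^+$ is a face as well.

Let $\cD$ be the set of pairs $(S,T)$ with $S\subseteq A$, $T\subseteq B$ and
$\min(|S|,|T|)=1$, ordered by inclusion in both components. By
\eqref{eq:difference}, the vectors $\utri{S}{T}{\emptyset}$ with
$(S,T)\in\cD$ form a basis of $\Lin F^-$. A functional is non-negative on
$F^-$ exactly when it is a non-negative non-decreasing function on $\cD$.
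The same holds for $F^+$ with the basis $\utri{S}{T}{N\setminus ST}$.

\begin{theorem}
\label{thm:one-sided}
There is a constant $K$, depending only on $|A|$ and $|B|$, such that the
following hold for every non-negative non-decreasing $\psi:\cD\to\RR$.
\begin{enumerate}
\item[(i)] Some $P$ satisfies $|I(S;T)-\psi(S,T)|\le K$ on $\cD$.
\item[(ii)] Some $P$ satisfies $|I(S;T\,|\,N\setminus ST)-\psi(S,T)|\le K$ on
$\cD$.
\end{enumerate}
In particular the faces $F^-$ and $F^+$ are complete.
\end{theorem}

\begin{proof}
The last assertion follows from (i), (ii) and Lemma \ref{lem:criterion}.
Decomposing $\psi$ by its level sets, we write it as a non-negative
combination of indicator functions of upward closed sets
$\cU\subseteq\cD$. There are finitely many such sets, so it suffices to find a
suitable attainable function for each of them. Fix $\cU$. In both parts the
locks will be pairs, which we write as $r=(S_r,T_r)$.

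(i) Take a single label, and take $J=R=\cD\setminus\cU$ with $j(r)=r$. Put
$\alpha(\emptyset)=\bot$, and for non-empty $S$ put
\[
\alpha(S)=\bigl(L,\ \{r\mid S\cap S_r\ne\emptyset,\ S\not\subseteq S_r\},\
\{r\mid S\subseteq S_r\}\bigr).
\]
Define $\beta(T)$ in the same way from the sets $T_r$. When a non-empty $S$
grows, the second component grows, and every lock that leaves the third
component enters the second. So both assignments are monotone.

Let $(S,T)\in\cD$. One of $S,T$ is a singleton, and its view has no keys.
Moreover the second and third components of each view are disjoint. Hence
$\chi(\alpha(S),\beta(T))=1$ if and only if $(S,T)\le r$ for some
$r\in\cD\setminus\cU$, that is, if and only if $(S,T)\notin\cU$. By
\eqref{eq:rho} we get $\rho(\alpha(S),\beta(T))=1_{\cU}(S,T)$. Now apply
Proposition \ref{prop:attainable}.

(ii) If $\min(|A|,|B|)=1$, then $F^+=F^-$, and (ii) follows from (i) by a
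change of basis. Assume $|A|,|B|\ge2$. Take a single key, and take
\[
L=R=\{(S,T)\in\cD\setminus\cU\mid S\ne A,\ T\ne B\},\qquad l(r)=r.
\]
For non-empty $S\subseteq A$ let $R^S=\{r\in R\mid S\subseteq S_r\}$, and put
\[
\alpha(A\setminus S)=
\begin{cases}
\top&\text{if }S=\emptyset,\text{ or }S=a\text{ and }(a,B)\notin\cU,\\
(L,\emptyset,R^S)&\text{if }S=a\text{ and }(a,B)\in\cU,\\
(R^S,\emptyset,R^S)&\text{if }|S|\ge2 .
\end{cases}
\]
Define $\beta(B\setminus T)$ symmetrically. We have $R^A=\emptyset$, and
$R^S\subseteq R^{S'}$ whenever $\emptyset\ne S'\subseteq S$. So both
assignments are monotone.

Fix $(S,T)\in\cD$, and write $\alpha=\alpha(A\setminus S)$ and
$\beta=\beta(B\setminus T)$. By \eqref{eq:difference}, the value of the
attainable function of Proposition \ref{prop:attainable} on
$\utri{S}{T}{N\setminus ST}$ is
\begin{equation}
\label{eq:reflected}
\rho(\top,\top)-\rho(\alpha,\top)-\rho(\top,\beta)+\rho(\alpha,\beta).
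\end{equation}
We have to show that this equals $1_{\cU}(S,T)$.

If $\alpha=\top$, then \eqref{eq:reflected} is zero. In this case $S=a$ and
$(a,B)\notin\cU$, so $(S,T)\notin\cU$. The case $\beta=\top$ is symmetric.
In the remaining case neither view has a key, and one of $L_\alpha,L_\beta$
equals $L$. Then \eqref{eq:reflected} is
\[
|L|+1-|L_\alpha|-|L_\beta|+|L_\alpha\cap L_\beta|-\chi(\alpha,\beta)
=1-\chi(\alpha,\beta).
\]
Here $\chi(\alpha,\beta)=1$ if and only if $(S,T)\le r$ for some $r\in R$.
This is impossible when $(S,T)\in\cU$. When $(S,T)\notin\cU$, we have $S\ne A$
because $\beta\ne\top$, and $T\ne B$ because $\alpha\ne\top$. So $(S,T)$
itself belongs to $R$, and $\chi(\alpha,\beta)=1$.
\end{proof}

The first consequence concerns an arbitrary set $N$, with no partition given
in advance.

\begin{corollary}
\label{cor:odd}
Let $u$ be a real linear combination of elementary imsets $\utri{a}{b}{E}$
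with $|E|\le1$. Let $G$ be the graph on $N$ whose edges are the pairs $ab$
occurring in this combination. If $u$ is valid and $u\notin\cK^*(N)$, then $G$
contains an odd cycle.
\end{corollary}

\begin{proof}
If $G$ is bipartite, split $N$ into its two colour classes $A$ and $B$. Each
set $E$ lies in one of them, so $u\in\Lin F^-$. By
Theorem \ref{thm:one-sided}, $u\in F^-\subseteq\cK^*(N)$.
\end{proof}

For instance, the Zhang--Yeung inequality \cite{zhang-yeung} can be written as
\[
I(c;d)\le I(a;b)+2I(c;d|a)+I(c;d|b)+I(a;c|d)+I(a;d|c),
\]
and its graph contains the triangle $acd$.

The second consequence decides approximate implication for the statements
generating $F^-$. Form a directed graph on $\cD\cup\{0\}$ with one arc for each
such statement $\tri{a}{b}{E}$. The arc is $0\to(a,b)$ if $E=\emptyset$. For
non-empty $E$ it is $(E,b)\to(aE,b)$ if $E\subseteq A$, and
$(a,E)\to(a,bE)$ if $E\subseteq B$. For a statement $\tau$ let $I(\tau)$ be its
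conditional mutual information.

\begin{corollary}
\label{cor:implication}
Let $\Sigma$ be a set of these statements and let $\tau$ be another one. Add to
the graph the reverse of each arc in $\Sigma$. If $\tau$ then lies on a directed
cycle, every $P$ satisfies $I(\tau)\le\sum_{\tau'\in\Sigma}I(\tau')$. Otherwise
there is a sequence of distributions along which
$\sum_{\tau'\in\Sigma}I(\tau')$ is bounded and $I(\tau)\to\infty$.
\end{corollary}

\begin{proof}
Give the vertex $(S,T)$ the value $I(S;T)$ and the vertex $0$ the value zero.
The value increases by $I(\tau')$ along an arc $\tau'$, and decreases by the same
amount along its reverse. Summing around a simple cycle through $\tau$ gives the
inequality.

If there is no such cycle, let $\cU$ be the set of vertices reachable from the
head of $\tau$. It does not contain the tail of $\tau$. Every vertex is reachable
from $0$, so $0\notin\cU$. Thus $\cU$ is an upward closed subset of $\cD$, and it
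contains both or neither of the ends of each arc in $\Sigma$. Apply
Theorem \ref{thm:one-sided}(i) to $\lambda1_{\cU}$ and let $\lambda\to\infty$.
\end{proof}

\section{Chain rule expansions and no-signalling boxes}
\label{sec:box}

In this section we assume $|A|,|B|\ge2$. A \emph{binary no-signalling box}
with settings $A$ and $B$ is a family $(p_{ab})_{a\in A,\,b\in B}$ of
non-negative $2\times2$ matrices, such that the row sums of $p_{ab}$ do not
depend on $b$ and the column sums do not depend on $a$. All the matrices then
have the same total $z$. We do not require $z=1$, so the boxes form a cone.

By the chain rule, every distribution $P$ defines a box
\begin{equation}
\label{eq:box}
p^P_{ab}=
\begin{pmatrix}
I(a;b)&I(a;B\setminus b\,|\,b)\\
I(A\setminus a;b\,|\,a)&I(A\setminus a;B\setminus b\,|\,ab)
\end{pmatrix},
\end{equation}
with total $I(A;B)$. Let $F^{\Box}$ be the cone generated by the $4|A||B|$
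semi-elementary imsets corresponding to the entries in \eqref{eq:box}.

\begin{theorem}
\label{thm:box}
There is a constant $K$, depending only on $|A|$ and $|B|$, such that every
binary no-signalling box is within $K$, entry by entry, of a box $p^P$.
In particular $F^{\Box}$ is complete. Thus every valid homogeneous linear
inequality among the quantities $I(a;b)$, $I(a;B)$, $I(A;b)$ and $I(A;B)$ is a
non-negative combination of the entries in \eqref{eq:box}.
\end{theorem}

The first step of the proof is the known half-integrality of the extreme binary
boxes \cite{barrett-pironio,jones-masanes}, for which we include a short
argument.

\begin{proof}
Every box can be written uniquely as
\[
p_{ab}=\begin{pmatrix}w_{ab}&x_a-w_{ab}\\
y_b-w_{ab}&z-x_a-y_b+w_{ab}\end{pmatrix},
\]
and non-negativity of the entries means that
\begin{equation}
\label{eq:frechet}
\max(0,x_a+y_b-z)\le w_{ab}\le\min(x_a,y_b).
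\end{equation}
For $p^P$ the coordinates $w_{ab},x_a,y_b,z$ are $I(a;b)$, $I(a;B)$, $I(A;b)$,
$I(A;B)$. The corresponding imsets form a basis of $\Lin F^{\Box}$, and the
boxes are the functionals that are non-negative on $F^{\Box}$. So completeness
follows from the first assertion and Lemma \ref{lem:criterion}.

We show that every box with $z=2$ is a convex combination of integer boxes with
$z=2$. Let $\theta$ be uniform on $(0,1)$, and for $x\in[0,2]$ put
$[x]=1_{\{x>\theta\}}+1_{\{x>2-\theta\}}$. Then $[x]$ is non-decreasing in $x$,
its mean is $x$, and $[2-x]=2-[x]$ almost surely. Hence $\min([x],[y])$ has mean
$\min(x,y)$. Also
\[
\max(0,[x]+[y]-2)=[x]-\min([x],[2-y])
\]
almost surely, and this has mean $\max(0,x+y-2)$. Write $w_{ab}$ as a convex
combination of the two bounds in \eqref{eq:frechet}. Replace $x_a,y_b$ by
$[x_a],[y_b]$. Replace $w_{ab}$ by one of the two new bounds, chosen with the
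same weights and independently of $\theta$. The result is a random integer box
whose mean is the given box.

There are finitely many integer boxes with $z=2$. It remains to show that each
of them comes from an attainable function. For such a box
$x_a,y_b\in\{0,1,2\}$, and \eqref{eq:frechet} forces $w_{ab}=\min(x_a,y_b)$
unless $x_a=y_b=1$. Take one label, one key, and the locks
\[
R=\{(a,b)\mid x_a=y_b=1,\ w_{ab}=0\}.
\]
Put $\alpha(\emptyset)=\bot$ and $\alpha(S)=\top$ for $|S|\ge2$, and put
\[
\alpha(a)=\begin{cases}
\bot&\text{if }x_a=0,\\
\bigl(L,\emptyset,R\cap(\{a\}\times B)\bigr)&\text{if }x_a=1,\\
\top&\text{if }x_a=2 .
\end{cases}
\]
Define $\beta$ symmetrically. Both assignments are monotone. From
\eqref{eq:rho} we get
\[
\rho(\top,\top)=2,\qquad\rho(\alpha(a),\top)=x_a,\qquad
\rho(\top,\beta(b))=y_b .
\]
Furthermore $\rho(\alpha(a),\beta(b))$ is $0$ for $(a,b)\in R$ and is
$\min(x_a,y_b)$ otherwise. So it equals $w_{ab}$, and
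Proposition \ref{prop:attainable} finishes the proof.
\end{proof}

\section{Complete faces of semi-elementary imsets}
\label{sec:classification}

In this section we show where completeness stops. We need an inequality in five
variables. It is obtained by the conditional product argument of Zhang and Yeung
\cite{zhang-yeung}. Conditional products over three variables are analysed in
\cite{csirmaz}. What matters here is that each term of the inequality compares
the two groups.

\begin{lemma}
\label{lem:five}
Any five random variables, indexed by $a_1,a_2,b_1,b_2,b_3$, satisfy
\begin{equation}
\label{eq:five}
I(a_2;b_1)\le I(a_2;b_2)+I(a_1;b_1|b_3)+I(a_1;b_3|b_2)+2I(a_2;b_1b_2|a_1).
\end{equation}
\end{lemma}

\begin{proof}
No term involves both $a_2$ and $b_3$. We may therefore keep the marginals on
$a_1a_2b_1b_2$ and on $a_1b_1b_2b_3$, and assume that $a_2$ and $b_3$ are
conditionally independent given $a_1b_1b_2$. Then
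\[
\varepsilon:=I(a_2;b_1b_2|a_1)=I(a_2;b_1b_2b_3|a_1).
\]
For $i\ne j$ we have
\begin{align*}
I(a_2;b_i)-I(a_2;b_j)&\le I(a_2;b_i|b_j)\\
&\le I(a_1;b_i|b_j)+I(a_2;b_i|a_1b_j)\le I(a_1;b_i|b_j)+\varepsilon .
\end{align*}
Add the cases $(i,j)=(1,3)$ and $(i,j)=(3,2)$.
\end{proof}

The next proposition shows that no further term, with the possible exception of
$I(A;B)$, can be added to those of Theorem \ref{thm:one-sided}(i) without
creating a non-Shannon inequality.

\begin{proposition}
\label{prop:maximal}
Let $S_0\subseteq A$ and $T_0\subseteq B$ satisfy $|S_0|,|T_0|\ge2$ and
$(S_0,T_0)\ne(A,B)$. Then $\Lin F^-+\RR\,\utri{S_0}{T_0}{\emptyset}$ contains a
valid vector outside $\cK^*(N)$.
\end{proposition}

\begin{proof}
By symmetry assume $T_0\ne B$. Choose distinct $a_1,a_2\in S_0$, distinct
$b_1,b_2\in T_0$, and $b_3\in B\setminus T_0$. Since
$I(a_2;b_1b_2|a_1)\le I(S_0;T_0)-I(a_1;T_0)$, Lemma \ref{lem:five} shows that
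\begin{align*}
u={}&\utri{a_2}{b_2}{\emptyset}+\utri{a_1}{b_1}{b_3}+\utri{a_1}{b_3}{b_2}\\
&+2\bigl(\utri{S_0}{T_0}{\emptyset}-\utri{a_1}{T_0}{\emptyset}\bigr)
-\utri{a_2}{b_1}{\emptyset}
\end{align*}
is valid. It belongs to the stated subspace.

Let $\phi(S,T)$ depend only on $S\cap a_1a_2$ and $T\cap b_1b_2b_3$, with the
following values.
\[
\begin{array}{c|cccccccc}
&\emptyset&b_1&b_2&b_3&b_1b_2&b_1b_3&b_2b_3&b_1b_2b_3\\\hline
\emptyset&0&0&0&0&0&0&0&0\\
a_1&0&1&1&1&2&1&1&2\\
a_2&0&1&0&0&1&1&0&1\\
a_1a_2&0&1&1&1&2&2&1&3
\end{array}
\]
The rows $a_1$ and $a_2$ are non-decreasing in $T$ under inclusion. So are their
differences from the row $a_1a_2$, which are
\[
(0,0,0,0,0,1,0,1)\quad\text{and}\quad(0,0,1,1,1,1,1,2).
\]
By \eqref{eq:difference}, $\phi$ is non-negative on the generators
\eqref{eq:generators} of $\FAB$. Its value on $u$ is $0+0+0+2(2-2)-1=-1$. Hence
$u\in\Lin\FAB\setminus\FAB$. Since $\FAB$ is a face, $u\notin\cK^*(N)$.
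\end{proof}

We can now prove the classification.

\begin{theorem}
\label{thm:classification}
Let $A,B,C$ be disjoint subsets of a finite set $N$, with $A$ and $B$ non-empty.
The face $\FABC$ is complete if and only if $\min(|A|,|B|)=1$ or $|A|=|B|=2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:shift} we may assume $C=\emptyset$ and $N=AB$. If
$\min(|A|,|B|)=1$, then $\FAB=F^-$, and Theorem \ref{thm:one-sided} applies. If
$|A|=|B|=2$, then the sixteen generators of $F^{\Box}$ are those in
\eqref{eq:generators}. So $\FAB=F^{\Box}$, and Theorem \ref{thm:box} applies.
In all other cases there is a pair $(S_0,T_0)$ as in
Proposition \ref{prop:maximal}, and the face is not complete.
\end{proof}

\section{Four variables and weak dependence}
\label{sec:four}

In this section we take $A=ac$ and $B=bd$, and compare our construction with
exact and with weakly dependent distributions.

\begin{example}
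\label{ex:pr}
Let $m$ be the skeletal supermodular function of Section 3 of \cite{kstt}. It
equals $4$ on $abcd$, $2$ on the triples, $1$ on the pairs other than $ab$, and
$0$ elsewhere. Substituting $m$ for $m_P$ in \eqref{eq:box} gives
\[
p_{cd}=p_{cb}=p_{ad}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad
p_{ab}=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
which is twice the Popescu--Rohrlich box \cite{pr}. No positive multiple of this
box equals a box $p^P$, because every distribution satisfies
\begin{equation}
\label{eq:rule}
I(a;b)=I(a;b|c)=I(a;b|d)=I(c;d|ab)=0\ \Longrightarrow\ I(a;b|cd)=0
\end{equation}
(Corollary 2.1 and Example 4.1 of \cite{studeny}). In particular the constant in
Theorem \ref{thm:box} cannot be zero.

Here the construction takes a simple form. Let $q$ be a prime, let $s,k$ be
independent and uniform on $\FF_q$, and let $V,W$ be independent uniform subsets
of $\FF_q\setminus\{k\}$. With $t=s-\sigma(V\cap W)$ put
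\[
X_a=(s,V\cup\{k\}),\quad X_c=(s,V),\quad X_b=(t,W\cup\{k\}),\quad X_d=(t,W).
\]
Then $X_{ac}$ and $X_{bd}$ are equivalent to $\xi_\top$ and $\eta_\top$. By
Lemma \ref{lem:main},
\[
\bigl|I(S;T)-\langle m,\utri{S}{T}{\emptyset}\rangle\log q\bigr|\le4
\qquad(S\subseteq ac,\ T\subseteq bd).
\]
So each of the four premises in \eqref{eq:rule} holds within $16$ bits, while
$I(a;b|cd)\ge\log q-16$.
\end{example}

Ingleton's inequality \cite{ingleton}, which holds for linear functions of a
uniform vector over a finite field, states that
\[
\Delta:=I(c;d)-I(c;d|a)-I(c;d|b)-I(a;b)\le0 .
\]
In the coordinates of Section \ref{sec:box},
\begin{equation}
\label{eq:chsh}
\Delta=w_{cd}+w_{cb}+w_{ad}-w_{ab}-x_c-y_d ,
\end{equation}
and $\Delta\le0$ is a standard form of the CHSH inequality \cite{chsh}. Part (ii)
of the next proposition uses the quadratic approximation of mutual information
near independence (cf.\ \cite{borade-zheng}).

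\begin{proposition}
\label{prop:tsirelson}
\begin{enumerate}
\item[(i)] Every $P$ satisfies $\Delta\le\frac12I(ac;bd)$, and the constant
$\frac12$ is best possible.
\item[(ii)] Let $\mu,\nu$ be the distributions of $X_{ac}$ and $X_{bd}$. Suppose
that $P=(1+g)\,(\mu\otimes\nu)$ with $|g|\le\varepsilon<1$. Then
\[
\Delta\le\Bigl(\frac{\sqrt2-1}{2}+\frac{12\varepsilon}{1-\varepsilon}\Bigr)
I(ac;bd).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:chsh}, $I(ac;bd)-2\Delta$ is the sum of the diagonal entries of
$p^P_{ab}$ and the off-diagonal entries of the other three matrices. Hence it is
non-negative. In Example \ref{ex:pr} we have $\Delta\ge\log q-24$ and
$I(ac;bd)\le2\log q+4$.

(ii) We may assume $g\ne0$. Let $\Pi_S$ be the conditional expectation given $X_S$
on $L^2(\mu)$, and define $\Pi_T$ on $L^2(\nu)$ likewise. These are orthogonal
projections. The density of $(X_S,X_T)$ with respect to the product of its
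marginals is $1+g_{ST}$, where $g_{ST}=(\Pi_S\otimes\Pi_T)g$. The function
$g_{ST}$ has mean zero and is bounded by $\varepsilon$. Taylor's formula for
$(1+x)\ln(1+x)-x$ gives
\[
\frac{\|g_{ST}\|^2}{1+\varepsilon}\le(2\ln2)\,I(S;T)
\le\frac{\|g_{ST}\|^2}{1-\varepsilon}.
\]
So $I(S;T)/I(ac;bd)$ differs from
$\langle g,(\Pi_S\otimes\Pi_T)g\rangle/\|g\|^2$ by at most
$2\varepsilon/(1-\varepsilon)$.

Make this replacement in the six terms of \eqref{eq:chsh}. With $Q_i=2\Pi_i-1$, the
resulting operator is
\[
\tfrac14\bigl(Q_c\otimes Q_d+Q_c\otimes Q_b+Q_a\otimes Q_d-Q_a\otimes Q_b\bigr)
-\tfrac12 .
\]
For self-adjoint involutions $Q_i$, the operator in parentheses has norm at most
$2\sqrt2$, by Tsirelson's bound \cite{tsirelson}. This proves (ii).
\end{proof}

\begin{remark}
Two questions are left open. We have not determined the cone of valid vectors in
$\Lin\FABC$ when the face is not complete, even for $|A|=2$ and $|B|=3$. Also,
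longer chain rule expansions of $I(A;B)$ give no-signalling boxes with more than two
outcomes, and we do not know whether all such boxes can be approached.
\end{remark}

\end{document}
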